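# Minimax estimation of optimal sensitivity on a smooth ROC curve: Infinitely many regimes and a gap with classifiers

Claude

*Autonomous unpublished manuscript*

The value of a set of biomarkers for screening is the highest sensitivity that any rule based on them achieves at a prescribed specificity. This population quantity is usually estimated by training a classifier and evaluating it. We determine how accurately it can be estimated by any method. We assume that the case and control densities on $[0,1]^d$ are bounded below and have Hölder smoothness $s\ge1$. We also assume that the population receiver operating characteristic (ROC) curve has smoothness $2+\gamma$, with $\gamma>0$, and nonvanishing curvature near the operating point. With $n$ patients per class, the minimax error is $n^{-\kappa+o(1)}$, where

$$\kappa=\min\left\{\frac12,\ \inf_{m\ge2}\frac{2+\gamma}{\frac1m+\left(1+\frac\gamma m\right)\left(2+\frac ds\cdot\frac{m-1}m\right)}\right\}$$

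and $m$ ranges over integers. When $d\ge4s$, every $m$ governs its own range of $\gamma$, so there are infinitely many phase transitions. When $d>2s$, the minimax error is polynomially smaller than the worst-case shortfall in sensitivity of every trained classifier. We also identify, apart from the boundary case, when confidence intervals of length $O(n^{-1/2})$ exist. Under smoothness of the $d$-dimensional marginals, the exponent is unchanged when the $d$ informative variables are hidden among $\exp(n^{o(1)})$ others.

ROC curve | minimax estimation | nonsmooth functionals | confidence intervals | biomarkers

**Significance**

When an assay performs poorly, either the variables carry little signal or the classifier has failed to learn it. Distinguishing these explanations requires an estimate of the best possible performance. For smooth densities and a smooth ROC curve, we find the worst-case sample size exponent of this task. When the number of informative variables exceeds twice the smoothness of the densities, measuring the best sensitivity takes polynomially fewer patients than building a classifier that achieves it. The results are asymptotic and treat the smoothness as known.

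---

Curtis et al. (1) proposed treating the ROC curve as a property of a population rather than of a classifier. Their honest forest method, MIGHT, targets quantities such as the optimal sensitivity at 98% specificity (S@98). They proved that it is consistent and used it to ask whether the weak signal of breast cancer in cell-free DNA reflects the algorithm or the biology. Such a question calls for a rate of convergence, because any trained classifier may miss part of the signal. Without assumptions, estimates of optimal performance can converge arbitrarily slowly (2).

Existing theory covers two extremes. For nonsmooth functionals of an $s$-smooth function, such as the $L_1$ norm and the excess mass, the known rates improve on plug-in estimation only by logarithms (3–5). For smooth integral functionals, higher-order corrections give polynomial improvements, and the parametric rate is available when $s>d/4$ (6–8). Optimal sensitivity is a nonsmooth functional. A margin condition helps: if the likelihood ratio has a bounded density near the threshold, plug-in classifiers have excess error of about $n^{-2s/(2s+d)}$ (9, 10). Root-$n$ inference for the analogous optimal treatment value uses regression errors of order $o(n^{-1/4})$ or smaller (11, 12), which in Hölder classes requires $s>d/2$.

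Here we use a different kind of regularity, the smoothness of the ROC curve itself. The curve is one-dimensional, and it can be very smooth even when the decision boundary is rough. We show that its smoothness moves the problem from the classification rate toward the rate for smooth functionals, through infinitely many regimes.

Several of our tools have precedents. Kernel smoothing in the threshold was used by Levy and van der Laan (13). Higher-order expansions with products of different resolutions come from refs. 8 and 14, and lower bounds by moment matching come from ref. 3. To our knowledge the rates below are new, as is the construction that matches moments while keeping the ROC curve smooth.

## Results

**The Value of a Smooth ROC Curve.** We observe $n$ controls with density $p_0$ and $n$ cases with density $p_1$ on $[0,1]^d$, all independent. Write $P_0,P_1$ for the two laws and $L=p_1/p_0$. Fix a false positive rate $\alpha\in(0,1)$; S@98 corresponds to $\alpha=0.02$. By the Neyman–Pearson lemma, the optimal sensitivity is

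$$S=\sup_{0\le T\le1,\ P_0T\le\alpha}P_1T=\min_{t\ge0}\{\alpha t+H(t)\},\qquad H(t)=\int(p_1-tp_0)_+ .\tag{1}$$

For $a>0$, the norm $\|\cdot\|_{C^a}$ bounds the derivatives up to order $k=\lceil a\rceil-1$ and the $(a-k)$-Hölder constants of those of order $k$. Given $s,\gamma>0$, let $\mathcal P=\mathcal P(s,\gamma,C)$ be the set of pairs satisfying two assumptions.

**(A1)** For $y=0,1$, $\|p_y\|_{C^s}\le C$ and $p_y\ge1/C$.

**(A2)** There is $t^*$ with $P_0(L>t^*)=\alpha$. On $I=[t^*-1/C,\,t^*+1/C]$, the law of $L$ under $P_0$ has a density $g$ with $g\ge1/C$ and $\|g\|_{C^\gamma(I)}\le C$.

At $\alpha$, the ROC curve has slope $t^*$ and second derivative $-1/g(t^*)$. Thus (A2) says that the curve has smoothness $2+\gamma$ and nonvanishing curvature near $\alpha$. It places no lower bound on the gradient of $L$.

Let $R_n=\inf_{\hat S}\sup_{\mathcal P}\mathbb E|\hat S-S|$ be the minimax error. Put $D=d/s$, $\beta=2+\gamma$, and

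$$q_m=\frac1m+\Big(1+\frac\gamma m\Big)\Big(2+D-\frac Dm\Big),\qquad q^*=\sup_{m\ge2}q_m,\qquad \kappa=\min\Big\{\frac12,\frac\beta{q^*}\Big\}.$$

We will prove that $R_n=n^{-\kappa+o(1)}$ when $s\ge1$ and $C$ is large enough. To see how $\kappa$ behaves, expand

$$q_m=2+D+\frac{\gamma(2+D)-(D-1)}m-\frac{\gamma D}{m^2}.\tag{2}$$

It follows that $q^*>2+D$ exactly when $\gamma>\gamma_\infty:=(D-1)/(D+2)$. Also, $q_m\ge q_{m+1}$ exactly when

$$\gamma\ge\gamma_m:=\frac{D-1}{2+D-D\frac{2m+1}{m(m+1)}}.$$

For $D>1$ the numbers $\gamma_m$ decrease strictly to $\gamma_\infty$, and $q^*=q_m$ on $[\gamma_m,\gamma_{m-1}]$, where we set $\gamma_1=\infty$. For $D\ge4$ we always have $q_2>2\beta$, so $\kappa$ has a corner at every $\gamma_m$.

Table 1 gives an example. The critical order $m$ has a concrete meaning: in the hardest pair of populations, the local fluctuations of $L$ first differ in their $m$th moment.

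**Table 1.** Worst-case sample size $\varepsilon^{-e+o(1)}$ for accuracy $\varepsilon$, with Lipschitz densities and $d=10$.

| Task | $\gamma$ | Critical order | $e$ |
|---|---|---|---|
| Attain $S$ with a classifier | any | – | at least 6 |
| Estimate $S$ | 1/2 | $\infty$ | 4.80 |
| Estimate $S$ | 1 | 7 | 4.07 |
| Estimate $S$ | 2 | 3 | 3.69 |
| Estimate $S$ | 4 | 2 | 3.58 |

**How the Estimator Works.** We smooth $H$ over a window of thresholds that is wider than the error of a pilot fit. By (A2), this causes little bias. The smoothed functional can then be expanded around the pilot to high order, and the important terms can be estimated without bias.

*Partitioning the patients.* Choose $q\ge q^*$ with $q>2+D$, and set

$$h=n^{-1/q},\quad \lambda=\log_2\frac1h,\quad c_0=\frac12\Big(\frac q{2+D}-1\Big),\quad M=\max\{2,\lceil\gamma/c_0\rceil\},\quad \theta=\min\Big\{\frac1{2M},\frac{c_0}{2D\gamma}\Big\}.$$

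Reserve $\lceil n/\log n\rceil$ patients per class as a pilot group. Let $\hat P_y$ be the empirical law of the remaining patients of class $y$, and divide those patients into $M$ nearly equal folds.

*Computing a pilot.* Let $\Pi_j(x,z)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$ on dyadic cubes of side $2^{-j}$. Choose $j_0$ with $2^{j_0}\asymp(n/\log^2n)^{1/(2s+d)}$ and put $r=2^{-sj_0}$. For large $n$,

$$r/h\le h^{c_0}.\tag{3}$$

Let $\tilde p_y$ be the average of $\Pi_{j_0}(\cdot,X)$ over the pilot patients of class $y$. If either function is not bounded away from zero, return $\alpha$. Otherwise put $\tilde L=\tilde p_1/\tilde p_0$ and $\tilde t=\inf\{t:\int_{\tilde L>t}\tilde p_0\le\alpha\}$.

*Smoothing the threshold.* Take a smooth kernel $K$ supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Define

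$$\Psi_t(a_0,a_1)=\int K(v)\big(a_1-(t+hv)a_0\big)_+dv,\qquad H_K(t)=\int\Psi_t(p_0,p_1)=\int K(v)H(t+hv)\,dv .$$

For $\mathbf y\in\{0,1\}^m$, let $W_{\mathbf y}=\frac1{m!}\partial_{y_1}\cdots\partial_{y_m}\Psi_t(\tilde p_0,\tilde p_1)$, where $\partial_y$ differentiates in $a_y$.

*Correcting the pilot.* Put $Q_{j_0}=\Pi_{j_0}$ and $Q_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Then

$$p_y-\tilde p_y=\sum_{j\ge j_0}f_{y,j},\qquad f_{y,j}=Q_jp_y-1\{j=j_0\}\tilde p_y .$$

Let $\hat f^{(i)}_{y,j}$ be the unbiased estimate obtained by replacing $Q_jp_y$ with the average of $Q_j(\cdot,X)$ over fold $i$ of class $y$. For a tuple $\mathbf j=(j_1,\dots,j_m)$, write $u_i=sj_i-\lambda$ and $\Delta=\max_i u_i-\min_i u_i$. Retain the tuple if

$$\textstyle\sum_iu_i\le\gamma\lambda+\theta\Delta.\tag{4}$$

The allowance $\theta\Delta$ for unequal resolutions prevents logarithmic losses. Define

$$\hat H_K(t)=\int\Psi_t(\tilde p_0,\tilde p_1)+\sum_{y=0}^1\Big(\hat P_yW_y-\int W_y\tilde p_y\Big)+\sum_{m=2}^M\sum_{\mathbf y}\sum_{\mathbf j\text{ retained}}\int W_{\mathbf y}\prod_{i=1}^m\hat f^{(i)}_{y_i,j_i}.$$

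*Computing the sensitivity.* Evaluate $\hat H_K$ at $\lceil\beta\rceil$ equally spaced points spanning $[\tilde t-h,\tilde t+h]$. Let $\hat H^\circ$ be the interpolating polynomial. The estimate $\hat S$ is the minimum of $\alpha t+\hat H^\circ(t)$ on this interval, clipped to $[0,1]$. The procedure does not use $C$.

**Theoretical Guarantees.** Proofs are in *Materials and Methods*. Implicit constants may depend on the fixed parameters, but not on $n$ or on the pair of densities, and $n$ is taken large. The first result controls the smoothed functional.

**Lemma 1.** *Assume (A1), and allow $K$ to be any fixed smooth function supported in $[-1,1]$. There is an event $\mathcal E$, determined by the pilot group and of probability at least $1-1/n$, on which $\|\tilde p_y-p_y\|_\infty\lesssim r$ and the following holds. If $t\in[0,2C^2]$ is chosen from the pilot group and*

$$\operatorname{vol}\{|\tilde L-t|\le2h\}\le6C^2h,\tag{5}$$

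*then the conditional mean square of $\hat H_K(t)-H_K(t)-\sum_y(\hat P_y-P_y)W_y$ is $O(h^{2\beta}+h/n)$.*

This yields an upper bound for sensitivity.

**Theorem 1.** *Let $s,\gamma>0$, $q\ge q^*$ and $q>2+D$. Then $\sup_{\mathcal P}\mathbb E|\hat S-S|\lesssim n^{-1/2}+n^{-\beta/q}$.*

Every order $m$ is a real obstruction. Below, $C_0$ is a constant that depends only on $\alpha,s,d$.

**Theorem 2.** *Let $s\ge1$, $\gamma>0$ and $C\ge C_0$. For each integer $m\ge2$ there is $c_m>0$ with $R_n\ge c_m(n^{-1/2}+n^{-\beta/q_m})$. Consequently $R_n=n^{-\kappa+o(1)}$. If $\gamma>\gamma_\infty$ or $q^*<2\beta$, then $R_n\asymp n^{-\kappa}$.*

Classifiers do not share this benefit, even when the entire ROC curve is known in advance.

**Theorem 3.** *Let $s\ge1$, $d\ge2$ and $C\ge C_0$. For each large $n$ there is a family of pairs, contained in $\mathcal P(s,\gamma,C)$ for every $\gamma$, that share one control distribution and one ROC curve. Every trained rule $\hat T:[0,1]^d\to[0,1]$ with $P_0\hat T\le\alpha$ satisfies*

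$$\mathbb E[S-P_1\hat T]\gtrsim n^{-2s/(2s+d)}$$

*at some member of the family.*

Theorem 3 covers any learned score with its threshold calibrated exactly. With $u=1/m$, Eq. 2 gives

$$\beta(2+D)-2q_m=\gamma(2+D)(1-2u)+2u(D-1)+2\gamma Du^2 .$$

For $D>2$ this is positive throughout $0\le u\le1/2$. Hence **$\kappa>2s/(2s+d)$ whenever $d>2s$**, however small $\gamma$ is. In this range, reporting the true sensitivity of a classifier trained on the $n$ pairs of patients is polynomially suboptimal, even if an unlimited validation cohort is available to measure it.

*Computing a confidence interval.* The same exponent determines when standard error bars are possible.

**Theorem 4.** *If $q^*<2\beta$ and $q\in(q^*,2\beta)$, then, uniformly over $\mathcal P$,*

$$\frac{\sqrt n\,(\hat S-S)}{\sqrt{\hat S(1-\hat S)+\tilde t^{\,2}\alpha(1-\alpha)}}\Longrightarrow N(0,1).$$

*If $q^*>2\beta$, $s\ge1$ and $C\ge C_0$, then no interval with coverage at least $2/3$ throughout $\mathcal P$ has worst-case expected length $O(n^{-1/2})$.*

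The limiting variance equals that of the empirical ROC curve of the true likelihood ratio (15). The critical value of $d/s$ tends to 2 as $\gamma\to0$, equals $10/3$ at $\gamma=1$, and tends to 4 as $\gamma\to\infty$.

**Smooth ROC Curves Are Typical.** Assumption (A2) is met by almost every member of a simple family of perturbations, with smoothness that grows with the dimension. The proof adapts the Fourier argument for projections of measures (16).

**Theorem 5.** *Let $d\ge3$ and let $(p_0,p_1)$ satisfy (A1). Put $p_1^\zeta(x)\propto p_1(x)e^{\zeta\cdot x}$. For almost every $\zeta\in\mathbb R^d$, almost every $\alpha$, and every $\gamma\in(0,d/2-1)$, the pair $(p_0,p_1^\zeta)$ belongs to $\mathcal P(s,\gamma,C')$ for some finite $C'$.*

For $s\ge1$ and $d\ge5$ we have $d/2-1>\gamma_2$. At each of these pairs, Theorem 1 therefore gives accuracy $\varepsilon$ with $O(\varepsilon^{-e})$ patients for any

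$$e>\max\Big\{2,\ 1+\frac d{4s}+\frac1{d+2}\Big\},$$

with a constant that depends on the pair. The exponent in Theorem 3 is $1+d/(2s)$.

**Evaluating Large Variable Sets.** Suppose now that $d_{\rm all}\ge d$ variables are recorded and that we do not know which ones matter.

**Theorem 6.** *Let the data lie in $[0,1]^{d_{\rm all}}$. Suppose that all $d$-dimensional marginals satisfy (A1), that $L$ depends on at most $d$ coordinates, and that (A2) holds. Take $q$ as in Theorem 1 and put $N=n/\log(nd_{\rm all})$. There is an estimator, using $d,s,\gamma,C$, with expected absolute error $O(N^{-1/2}+N^{-\beta/q})$. The implicit constant does not depend on $d_{\rm all}$.*

The lower bound of Theorem 2 persists when independent uniform coordinates are appended. Under its conditions, the minimax exponent thus remains $\kappa$ when $\log d_{\rm all}=n^{o(1)}$. The gain from adding a second variable set, which CoMIGHT (1) was designed to assess, is a difference of two optimal sensitivities. It obeys the same upper bound when the first set and the combined set both satisfy the assumptions.

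## Discussion

Treating the ROC curve as a population parameter changes what the best method is. In the setting studied here, with $d>2s$, the sensitivity of every trained classifier can lag polynomially behind what the data reveal about the population. A classifier must locate each fluctuation of the decision boundary. An estimator of $S$ needs only certain aggregate moments of those fluctuations, and the smoothness of the ROC curve determines which moment is hardest to obtain.

The results have limitations. The lower bounds require $s\ge1$. When $\gamma\le\gamma_\infty$ and $q^*\ge2\beta$, the upper and lower bounds agree only up to $n^{o(1)}$. The estimator uses $s$ and $\gamma$, and we have not evaluated its performance in cohorts of a few hundred patients. Finally, Theorem 3 concerns the true sensitivity of a trained rule. It makes no statement about the fluctuations of out-of-bag estimates around that sensitivity.

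## Materials and Methods

Auxiliary symbols are local to each subsection. We use the Le Cam and Assouad lemmas in their standard forms (17).

**Proof of Lemma 1.**

*The pilot.* The kernel $\Pi_j(x,z)$ is $O(2^{jd})$ and vanishes unless $x,z$ share a cube. It reproduces polynomials of degree less than $s$, so $\|p_y-\Pi_jp_y\|_\infty\lesssim2^{-sj}$. Apply Bernstein's inequality to the $O(2^{j_0d})$ pilot coefficients, noting that $2^{j_0d}\log^2n/n\asymp r^2$. This gives the event $\mathcal E$. We condition on a pilot in $\mathcal E$ from now on. By Eq. 3,

$$\|f_{y,j_i}\|_\infty\lesssim2^{-sj_i}=h2^{-u_i},\qquad u_i\ge c_0\lambda .$$

*The Taylor remainder.* With $a=a_1/a_0$, the Hessian of $\Psi_t$ is

$$\frac1{ha_0}K\Big(\frac{a-t}h\Big)\begin{pmatrix}a^2&-a\\-a&1\end{pmatrix}.$$

On the relevant range, derivatives of order $m\ge2$ are therefore $O(h^{1-m})$ and vanish unless $|a-t|\le h$. First derivatives are bounded.

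Along the segment from the pilot to the truth, $a$ stays within $O(r)=o(h)$ of $\tilde L$. The Taylor remainder after order $M$ is thus supported in the set in Eq. 5. Its integral is $O(h\cdot h^{-M}r^{M+1})=O(h^2(r/h)^{M+1})=O(h^\beta)$.

*The omitted tuples.* The folds are independent, so every retained term is estimated without bias. The term indexed by $\mathbf j$ has size $O(h^22^{-\sum u_i})$.

Call $(j_i-\min\mathbf j)_i$ the pattern of the tuple. The pattern determines $\Delta$, and the number of patterns with a given $\Delta$ is polynomial in $\Delta$. Within a pattern, the terms violating Eq. 4 are bounded by a geometric series with sum $O(h^{2+\gamma}2^{-\theta\Delta})$. Summing over patterns gives bias $O(h^\beta)$.

*The variance.* Write each $\hat f$ as $f+(\hat f-f)$. The fluctuation of a retained term is a sum over the nonempty sets $B\subseteq\{1,\dots,m\}$ of centered factors. Put $l=|B|$. The part indexed by $B$ is an average, over $l$ independent folds, of the kernel

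$$k\big((z_i)_{i\in B}\big)=\int F(x)\prod_{i\in B}Q_{j_i}(x,z_i)\,dx,\qquad F=W_{\mathbf y}\prod_{i\notin B}f_{y_i,j_i},$$

centered in each argument. Centering is an orthogonal projection, so this part has mean square $V_B\lesssim n^{-l}\mathbb Ek^2$.

The function $F$ is $O(h^{1-l}2^{-\sum_{i\notin B}u_i})$ and is supported on a set of volume $O(h)$. Also, $\mathbb E[Q_j(x,X)Q_j(x',X)]$ is $O(2^{jd})$ and vanishes unless $\|x-x'\|_\infty\le2^{1-j}$. Writing $\mathbb Ek^2$ as a double integral gives

$$V_B\lesssim n^{-l}h^{3-2l}\,4^{-\sum_{i\notin B}u_i}\,2^{d(\sum_Bj_i-\max_Bj_i)}.$$

Since $2^{dj_i}=h^{-D}2^{Du_i}$, this becomes

$$V_B\lesssim v_l\,4^{-\sum_{i\notin B}u_i}\,2^{D[\sum_Bu_i-\max_Bu_i-(1-1/l)\gamma\lambda]},\qquad v_l=n^{-l}h^{3-2l-D(l-1)(1+\gamma/l)}.\tag{6}$$

Here $v_1=h/n$. For $l\ge2$, we have $v_l=h^{2\beta}(nh^{q_l})^{-l}\le h^{2\beta}$.

First suppose $l=m$. Then $\sum u_i-\max u_i\le(1-1/m)\sum u_i-\Delta/m$. Within a pattern, the bounds on $\sqrt{V_B}$ increase geometrically with $\min\mathbf j$. By Eq. 4 they sum to $O(\sqrt{v_m}\,2^{-D(1/m-\theta)\Delta/2})$. Since $\theta\le1/(2m)$, the sum over patterns is $O(\sqrt{v_m})$.

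Now suppose $l<m$. All $u_i$ are positive, so Eq. 4 implies $\Delta\le\sum u_i\le2\gamma\lambda$. It also implies that the bracket in Eq. 6 is at most $\theta\Delta$. At least one index lies outside $B$, so

$$V_B\lesssim v_l\,2^{2D\theta\gamma\lambda-2c_0\lambda}\le v_lh^{c_0}.$$

There are $O(\log^mn)$ retained tuples, so these parts contribute $O(\sqrt{v_l})$ in root mean square. Minkowski's inequality completes the proof. ∎

**Proofs of Theorem 1 and the Limit in Theorem 4.** On $\mathcal E$ we have $\|\tilde L-L\|_\infty\lesssim r$. Hence $\int_{\tilde L>t}\tilde p_0$ lies between $P_0(L>t+O(r))-O(r)$ and $P_0(L>t-O(r))+O(r)$. Since $g\ge1/C$ on $I$, it follows that $|\tilde t-t^*|\lesssim r=o(h)$.

At each interpolation point $t$, the set in Eq. 5 lies in $\{|L-t|\le3h\}$, whose volume is at most $6C^2h$. So Lemma 1 applies. Since $H''=g$ on $I$, the moment conditions on $K$ give $H_K(t)=H(t)+O(h^\beta)$.

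Put $T^*=1\{L>t^*\}$ and

$$\nu=(\hat P_1-P_1)T^*-t^*(\hat P_0-P_0)T^*.$$

Outside $\{|L-t^*|\le4h\}$ we have $W_1=T^*$ and $W_0=-tT^*$, with $|t-t^*|\lesssim h$. The linear term in Lemma 1 therefore differs from $\nu$ by $O(h/n)$ in mean square.

On $[\tilde t-h,\tilde t+h]$, the function $H$ is within $O(h^\beta)$ of a polynomial of degree $\lceil\beta\rceil-1$. Interpolation reproduces such polynomials, and its norm does not depend on $h$. The interval contains $t^*$, which is the minimizer in Eq. 1. Thus, before clipping and on $\mathcal E$,

$$\mathbb E\big[(\hat S-S-\nu)^2\mid\text{pilot}\big]\lesssim h^{2\beta}+h/n.\tag{7}$$

Since $\mathbb E\nu^2\lesssim1/n$ and $\mathbb P(\mathcal E^c)\le1/n$, Theorem 1 follows.

If $q<2\beta$, the right side of Eq. 7 is $o(1/n)$. Moreover, $n\operatorname{Var}\nu\to S(1-S)+t^{*2}\alpha(1-\alpha)$, and $\alpha\le S\le1-(1-\alpha)/C^2$. The Berry–Esseen theorem and the uniform consistency of $\hat S$ and $\tilde t$ give the normal limit. ∎

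**Proof of Theorem 2.** Throughout, $p_0\equiv1$, so $p_1=L$. The densities $L=1+a(x_1-1/2)$ have $S=\alpha+a\alpha(1-\alpha)/2$. Comparing $a=1$ with $a=1-cn^{-1/2}$ gives $R_n\gtrsim n^{-1/2}$.

If $D\le2$, then with $u=1/m$ we have $2\beta-q_m\ge2\gamma(1-u)^2+u>0$, so no other lower bound is needed. Assume henceforth that $d>2s$, and fix $m\ge2$. Write $x=(x_1,x')$. The parameter $h\to0$ will be chosen at the end.

*Step 1: A background density.* Let $\ell=h^{1/s}$. We construct a density $L_0\in[1/2,3/2]$ with bounded $C^s$ norm, and a level $t_0$, with three properties. All constants in this step depend only on $\alpha,s,d$.

- $\operatorname{vol}\{L_0>t_0\}=\alpha$.
- The law of $L_0$ has a constant density, at least one and bounded, on an interval of fixed length centered at $t_0$.
- There is a box $x^\circ+[0,\ell]\times[0,\rho]^{d-1}$, with $\rho\ge\ell$ and volume $\asymp h$, on which $L_0=t_0+hb(z)$. Here $z=(x_1-x_1^\circ)/\ell$, and $b$ is a fixed smooth function on $[0,1]$ with $b'>0$ and $b(1/2)=0$.

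For $s=1$, take $L_0=1/2+x_1$, $t_0=3/2-\alpha$, $\rho=1$ and $b(z)=z-1/2$.

For $s>1$, put $s'=(d-1)s/(s-1)>s$, so that $1/s+(d-1)/s'=1$. Let $\mu$ be smooth, positive and homogeneous of degree one on $[0,\infty)^2\setminus\{0\}$, and equal to the larger argument whenever that is at least twice the smaller. Put $f(x)=\mu(|x_1|^s,|x'|^{s'})$ and $f(0)=0$. Then $f$ is smooth off the origin, and $f(a^{1/s}x_1,a^{1/s'}x')=af(x)$. Consequently

$$\operatorname{vol}\{f<a\}=c_1a,\qquad |\nabla^kf|\lesssim f^{1-k/s}\ \text{ on }\{0<f\le1\}.$$

In particular, $f^{1/s}$ is locally Lipschitz and $f$ is locally $C^s$. To check the Hölder condition at two points, use the mean value theorem if their distance is small compared with $f^{1/s}$, and use the pointwise derivative bound otherwise.

Let $\Theta$ be smooth, odd and nondecreasing, with $\Theta(a)=a$ for $|a|\le\tau$ and $\Theta(a)=1$ for $a\ge2\tau$. Fix interior points $x_+$ and $x_-$ with first coordinates above and below $1-\alpha$, respectively. Choose $\tau$ so small that the sets $x_\pm+\{f\le3\tau\}$ lie in the cube, at distance more than $3\tau$ from $\{x_1=1-\alpha\}$.

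Put $a_0=(3/2)^sh$ and $\zeta=1-\alpha-(1+c_1)a_0$. Define $F=\pm\Theta(f(x-x_\pm))$ on these two sets, and $F=\Theta(x_1-\zeta)$ elsewhere. The pieces agree near the boundaries. The law of $F$ has density $1+c_1$ on $(-\tau,\tau)$, and $\operatorname{vol}\{F>a_0\}=\alpha$. Now take

$$L_0=1+\tfrac14\Big(F-\int F\Big),\qquad t_0=1+\tfrac14\Big(a_0-\int F\Big).$$

The box is $x_++[\ell,2\ell]\times[0,\rho]^{d-1}$, where $\rho$ is a small multiple of $h^{1/s'}$. On it $F=h(1+z)^s$, so $b(z)=\{(1+z)^s-(3/2)^s\}/4$.

*Step 2: Matching moments and canceling their effect.* For $\phi\in\{0,\pi\}$, let $\vartheta$ be uniform on $\{(\phi+2\pi k)/m:0\le k<m\}$. Every trigonometric polynomial of degree below $m$ has the same mean under both choices. In addition,

$$\mathbb E_\phi\cos\vartheta=\mathbb E_\phi\sin\vartheta=0,\qquad \mathbb E_0\cos^m\vartheta-\mathbb E_\pi\cos^m\vartheta=2^{2-m}.$$

Let $U=b^{-1}$. Choose a smooth $\chi$, compactly supported in $(b(0),b(1))$, with $\chi(y)^mU'(y)=e^y$ near $y=0$. Choose a smooth nonzero $\psi\ge0$, compactly supported in $(0,1)^d$.

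Suppose that $A$ is supported in $\operatorname{supp}\chi$ and is $O(\delta)$ in every $C^k$ norm, with $\delta$ small. Let $Y_A$ be the inverse of $y\mapsto y+A(y)$. Lagrange's expansion gives

$$U\circ Y_A-U=\sum_{l=1}^m\frac{(-1)^l}{l!}(A^lU')^{(l-1)}+O(\delta^{m+1})\tag{8}$$

in every $C^k$ norm. This is Taylor's formula in the amplitude of $A$. To identify the coefficients, differentiate $\int\varphi\,d(U\circ Y_{aA})=\int\varphi(y+aA)U'dy$ at $a=0$ for a test function $\varphi$, and integrate by parts.

With $V$ uniform on $(0,1)^d$ and independent of $\vartheta$, take

$$A(y)=\{\delta\chi(y)\cos\vartheta+\xi(y)\}\psi(V),\qquad \xi=\sum_{i=1}^{m-1}\delta^i\xi_i,\qquad G_\phi=\mathbb E_\phi[U\circ Y_A]-U .$$

For $i<m$, the coefficient of $\delta^i$ in $G_\phi$ is $-\xi_iU'\int\psi$ plus terms involving only $\chi,\xi_1,\dots,\xi_{i-1}$ and moments of order at most $i$. It does not depend on $\phi$. We can therefore choose the $\xi_i$ recursively, smooth and supported in $\operatorname{supp}\chi$, to cancel all these coefficients for both values of $\phi$. Eq. 8 then gives, in every $C^k$ norm,

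$$G_\phi=O(\delta^m),\qquad G_0-G_\pi=c_2\delta^m(\chi^mU')^{(m-1)}+O(\delta^{m+1}),\qquad c_2\ne0 .$$

Extend $G_\phi$ by zero. Since $(\chi^mU')^{(m-2)}(0)=1$,

$$\Big|\int_0^\infty(G_0-G_\pi)\Big|\asymp\delta^m.\tag{9}$$

*Step 3: The two families of densities.* Fix a small $\epsilon>0$ and set

$$\delta=\epsilon h^{\gamma/m},\qquad \omega=\delta^{1/s}/\epsilon,\qquad w=\omega\ell .$$

Then $\omega\to0$ as a positive power of $h$. Because $s\ge1$, we have $\delta/\omega\le\epsilon$.

Place $mJ$ disjoint cubes of side $w$ in the cross-section of the box, with $J\asymp(\rho/w)^{d-1}\gtrsim1/\omega$. Index them by $(j,k)$, where $0\le j<J$ and $0\le k<m$. Block $(i,j)$ consists of the points with $z\in\omega(i+j/J)+[0,\omega]$ and with $x'$ in one of the $m$ cubes $(j,k)$. We use the integers $i$ for which this interval lies in $[0,1]$. The staggered offsets $j/J$ will keep the ROC curve smooth.

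Give each block an independent copy $\vartheta_{ij}$ of $\vartheta$. Let $v\in[0,1]^{d-1}$ be the rescaled coordinate in cube $(j,k)$. On the corresponding part of block $(i,j)$, add to $L_0$ the function

$$h\big\{\delta\chi(b(z))\cos(\vartheta_{ij}+2\pi k/m)+\xi(b(z))\big\}\,\psi(z/\omega-i-j/J,\,v).\tag{10}$$

The cosines sum to zero over $k$. Hence the total integral $\iota$ of these additions does not depend on $\phi$ or on the angles, and $\iota\to0$. Subtract $\iota$ everywhere to obtain a density $L$.

The perturbation has derivatives of order $k$ bounded by a multiple of $h\delta w^{-k}$. Its $C^s$ norm is therefore $O(h\delta w^{-s})=O(\epsilon^s)$. For small $\epsilon$, (A1) holds with a constant that depends only on $\alpha,s,d$.

*Step 4: The law of the likelihood ratio.* Extend $\psi$ periodically in its first argument. Let $Z(y;\sigma,v,\vartheta)$ be the solution $z$ of

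$$y=b(z)+\{\delta\chi(b(z))\cos\vartheta+\xi(b(z))\}\,\psi(z/\omega-\sigma,v).\tag{11}$$

For small $\epsilon$, the derivative of the right side in $z$ is at least $\min b'/2$, so $Z$ is well defined. Put $\Gamma_\phi(y,\sigma)=\mathbb E_\phi Z-U(y)$, averaging over $\vartheta$ and uniform $v$.

The perturbation vanishes at the ends of each block, so each block covers the same interval of levels $y$ as before. As $k$ varies, the angles in Eq. 10 run once through the support of $\vartheta$, modulo $2\pi$. Thus, for every realization of the angles,

$$\operatorname{vol}\{L+\iota\le t_0+hy\}-\operatorname{vol}\{L_0\le t_0+hy\}=\frac{V_0}J\sum_{j=0}^{J-1}\Gamma_\phi(y,j/J),\tag{12}$$

where $V_0=mJw^{d-1}\ell\asymp h$. In particular, $S$ takes a single value $S_\phi$ on each family.

Now $Z$ is the length of the set of $z\in[0,1]$ at which the right side of Eq. 11 is at most $y$. For fixed $z$ and uniform $\sigma$, the variable $z/\omega-\sigma$ is uniform modulo one. Fubini's theorem gives $\int_0^1\Gamma_\phi(y,\sigma)\,d\sigma=G_\phi(y)$.

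To compare the sum with the integral, substitute $z=z_0+\omega\bar z$ and $y=b(z_0)+\omega\bar y$ in Eq. 11. Then $\bar y$ has bounded derivatives of each positive order in $(\bar z,\sigma)$, and $\partial\bar y/\partial\bar z$ is bounded below. Implicit differentiation gives $|\partial_y^k\partial_\sigma^l\Gamma_\phi|\lesssim\omega^{-k}$ for all $k,l$.

The equally spaced average of a periodic function differs from its integral by the sum of its Fourier coefficients at nonzero multiples of $J$. The difference here is thus $O(\omega^{-k}J^{-l})$ in $C^k$ for every $l\ge2$. Taking $l$ large shows that the right side of Eq. 12 is $V_0\{G_\phi+o(\delta^m)\}$ in every $C^k$ norm.

Near $t_0-\iota$, the density of the law of $L$ is therefore a constant plus a function with $C^\gamma$ norm $O(\delta^mh^{-\gamma})=O(\epsilon^m)$. Its threshold is $t^*=t_0-\iota+O(h\delta^m)$. For small $\epsilon$, (A2) holds with a constant that depends only on $\alpha,s,d$.

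Evaluating Eq. 1 at $t_0-\iota$ instead of $t^*$ changes its value by $O(h^2\delta^{2m})$. Since $H(t)=\int_t^\infty P_0(L>u)\,du$, Eqs. 9 and 12 give

$$|S_0-S_\pi|\asymp hV_0\delta^m\asymp h^\beta.\tag{13}$$

*Step 5: The two mixtures are indistinguishable.* Let $\bar L$ be $L$ with the cosine term removed, and write $L=\bar L(1+u)$. Then $|u|\le a$ for some $a\asymp h\delta$. On each block, $u(x)$ is a linear combination of the sine and cosine of that block's angle. Therefore $\mathbb E_\phi u(x)=0$. Also, $u\bar L$ integrates to zero over each block.

It follows that the block counts and the observations outside the blocks have the same law under both mixtures. Given the counts, the blocks are independent. For a block containing $N$ cases, the mixture likelihood relative to $\bar L$ is

$$\Lambda_\phi=\mathbb E_\phi\prod_{i=1}^N(1+u(X_i)).$$

Expand the product over subsets of the observations. Subsets with fewer than $m$ elements cancel in $\Lambda_0-\Lambda_\pi$. Terms from distinct subsets are orthogonal under $\bar L$ conditioned on the block. Therefore

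$$\|\Lambda_0-\Lambda_\pi\|_2^2\le4\sum_{l\ge m}\binom Nla^{2l}\le4\binom Nma^{2m}e^{Na^2}.$$

Jensen's inequality and $\log(1+u)\ge u-u^2$ give $\Lambda_\phi\ge e^{-Na^2}$. The squared Hellinger distance for the block is thus at most $\binom Nma^{2m}e^{2Na^2}$.

The count $N$ is binomial with success probability $p\lesssim w^d$, and

$$\mathbb E\Big[\binom Nmx^N\Big]=\binom nm(px)^m\{1+p(x-1)\}^{n-m}.$$

There are $O(h/w^d)$ blocks, and squared Hellinger distance is subadditive over independent blocks. The total is at most a constant times

$$\frac h{w^d}(nw^da^2)^m\exp\{O(nw^da^2)\}.$$

Since $a\asymp h^{1+\gamma/m}$ and $w^d\asymp a^D$, the factor before the exponential is of order $(nh^{q_m})^m$. Take $h=(c/n)^{1/q_m}$. Because $h/w^d\to\infty$, we then have $nw^da^2\to0$. For small $c$, the total variation distance between the mixtures is at most $1/10$. Le Cam's lemma and Eq. 13 give $R_n\gtrsim n^{-\beta/q_m}$.

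The remaining claims follow from Theorem 1. In general, let $q\downarrow q^*$. If $\gamma>\gamma_\infty$, then $q^*>2+D$ is attained at a finite $m$, and we take $q=q^*$. If $q^*<2\beta$, we take $q=2\beta$. ∎

*The converse in Theorem 4.* Choose $m$ with $q_m>2\beta$, which forces $d>2s$. Under the mixture with $\phi=0$, an interval with coverage $2/3$ contains both $S_0$ and $S_\pi$ with probability at least $1/3-1/10$. Its expected length is therefore at least a constant times $n^{-\beta/q_m}$, which is not $O(n^{-1/2})$. ∎

**Proof of Theorem 3.** Let $p_0\equiv1$, $w=cn^{-1/(2s+d)}$ and $a=\epsilon w^s$, with $c,\epsilon$ small. Place $\asymp w^{1-d}$ disjoint cubes of side $w$ in $[0,1]^{d-1}$.

Choose a smooth $\psi$, compactly supported in $(0,1)^{d-1}$, with integral zero and equal to one on an open set. Choose a smooth $\chi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\psi_j$ be $\psi$ rescaled to cube $j$. For signs $\eta_j=\pm1$, define $L(x)=1/2+y$, where $y$ solves

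$$x_1=y+a\,\chi\Big(\frac{y-1+\alpha}w\Big)\sum_j\eta_j\psi_j(x').$$

Since $a/w\le\epsilon$, the right side is an increasing bijection of $[0,1]$ in $y$. Implicit differentiation at scale $w$ shows that $y-x_1$ has derivatives of order $k$ bounded by a multiple of $aw^{-k}$. This gives (A1).

Since $\int\psi=0$, the variable $y$ is exactly uniform under $P_0$. Every $L$ is therefore a density whose law is uniform on $[1/2,3/2]$. This gives (A2) for all $\gamma$, a common ROC curve, and $t^*=3/2-\alpha$.

Consider the set where $\psi_j=1$ and $|x_1-1+\alpha|\le a/2$. Its volume is of order $aw^{d-1}$. On it, $L-t^*$ has sign $-\eta_j$ and magnitude at least $a/2$. For any rule with $P_0T\le\alpha$,

$$S-P_1T\ge\int|L-t^*|\,\big|T-1\{L>t^*\}\big| .$$

Changing one sign changes the law of the sample by $O(na^2w^d)$ in Kullback–Leibler divergence, which is a small constant. Assouad's argument gives an average shortfall of at least a constant times $w^{1-d}\cdot aw^{d-1}\cdot a=a^2\asymp n^{-2s/(2s+d)}$. ∎

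**Proof of Theorem 5.** Let $\varphi_\zeta$ be the characteristic function of $\log L(X)+\zeta\cdot X$ under $P_0$. Then $\varphi_\zeta(\tau)$ is the Fourier transform of $p_0e^{i\tau\log L}$ at frequency $\tau\zeta$. By Plancherel's theorem,

$$\int_{\mathbb R^d}|\varphi_\zeta(\tau)|^2d\zeta=(2\pi)^d|\tau|^{-d}\int p_0^2 .$$

For almost every $\zeta$, therefore, $\int_{|\tau|\ge1}|\tau|^{2a}|\varphi_\zeta(\tau)|^2d\tau<\infty$ for all $a<(d-1)/2$. The Cauchy–Schwarz inequality gives $\int(1+|\tau|)^\gamma|\varphi_\zeta(\tau)|\,d\tau<\infty$ for all $\gamma<d/2-1$. By Fourier inversion, the variable has a $C^\gamma$ density.

The tilted likelihood ratio is a constant times the exponential of this bounded variable. So it also has a $C^\gamma$ density $g$. Its survival function is continuously differentiable and maps $\{g=0\}$ to a null set. Thus $g(t^*)>0$ for almost every $\alpha$, and continuity gives (A2). Tilting preserves (A1), with a new constant. ∎

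**Proof of Theorem 6.** For a set $J$ of $d$ coordinates, let $H_J$ be the function in Eq. 1 for the marginals on $J$. Jensen's inequality gives $H_J\le H$, with equality for a set $J^*$ containing the informative coordinates. Write $K=K_1-K_2$, where $K_1,K_2\ge0$ are smooth and supported in $[-1,1]$. Then

$$H=\max_JH_J,\qquad H_K=\max_J(H_J)_{K_1}-\max_J(H_J)_{K_2},\tag{14}$$

and $J^*$ attains all three maxima.

Divide the patients into $k$ groups, where $k$ is an odd integer close to a large constant times $\log(nd_{\rm all})$. Each group has $\asymp N$ patients per class. We may assume that $N$ is large, since otherwise the claim is trivial. Tune the estimator to the group size, and use a grid of mesh $1/N$ in $[0,C^2]$.

For each group, each $J$ and each grid point, compute three numbers: the plug-in value $\int(\tilde p_1-t\tilde p_0)_+$, and the estimates $\hat H_{K_1}(t)$ and $\hat H_{K_2}(t)$. Replace the last two by $-\infty$ if the pilot is not bounded away from zero or if Eq. 5 fails.

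Let $\epsilon_N$ be a large constant times $N^{-1/2}+N^{-\beta/q}$. By Lemma 1 and Chebyshev's inequality, each of the following holds with probability at least $0.9$.

- The plug-in value is within $O(r)$ of $H_J(t)$.
- Each smoothed estimate exceeds its target by at most $\epsilon_N$.
- If $J=J^*$ and $|t-t^*|\le3/(4C)$, each smoothed estimate is within $\epsilon_N$ of its target. In this case Eq. 5 holds on $\mathcal E$, by (A2).

Take medians across the groups. By Hoeffding's inequality and a union bound over at most $d_{\rm all}^{\,d}$ sets and $O(N)$ grid points, these statements hold for all the medians simultaneously with probability at least $1-1/n$. We work on this event.

The maximum over $J$ of the plug-in medians estimates $H$ within $O(r)$ on the grid. Let $\bar t$ minimize $\alpha t$ plus this estimate. Convexity of $H$ and $g\ge1/C$ give $|\bar t-t^*|\lesssim\sqrt r=o(1)$.

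At grid points within $1/(2C)$ of $\bar t$, substitute the smoothed medians in Eq. 14. The result is within $2\epsilon_N$ of $H_K$, and hence within $O(\epsilon_N)$ of $H$. Minimize $\alpha t$ plus this estimate over those grid points, and clip to $[0,1]$, returning $\alpha$ if the expression is undefined. By Eq. 1, the error on the event is $O(\epsilon_N)$. ∎
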